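\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\epsilon}
\def\grad{\nabla}
\def\diamX{\mathrm{diam}(\mathcal{X})}
\def\Xcal{\mathcal{X}}
\def\Tcal{\mathcal{T}}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Res{\mathrm{Res}}

\title{On the query complexity of locally coherent saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Mirror Descent (OMD) finds approximate stationary points of coherent saddle point problems in a number of steps that does not depend on the dimension. Coherence, as made precise in \cite{Ma2019}, asks that every stationary point be a saddle point, that every saddle point satisfy the Minty inequality within a Bregman radius $\e_0$, and that one saddle point satisfy it globally. This article determines the cost of dropping the global requirement. In Euclidean geometry, with $d$ variables per player and a solution within divergence $1$ of the starting point, the query complexity at high accuracy grows like $\e_0^{-d}$ for every $\e_0<1$. Restarting OMD blindly from a covering is therefore essentially optimal, even among randomized algorithms that see derivatives of all orders.

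The lower bound holds for problems that have a single stationary point, which is a global saddle point, and that satisfy a global error bound. Every base below $1/\e_0$ is obtained with a condition number and an accuracy that are independent of $d$. Exponentially many queries remain necessary if the global Minty inequality is allowed to fail only inside an arbitrarily small, known ball.
\end{abstract}

\section{Introduction}
We examine the assumption under which Optimistic Mirror Descent (OMD) has been shown to converge beyond the convex-concave case \cite{Mertikopoulos2019,Ma2019}. The setting is the saddle point problem
\begin{equation}\tag{SP}
\min_{x_1\in\Xcal_1}\max_{x_2\in\Xcal_2} f(x_1,x_2),
\end{equation}
with $\Xcal_1,\Xcal_2\subset\Rbb^d$ compact and convex and $f$ of class $C^1$. Put $\Xcal:=\Xcal_1\times\Xcal_2$ and
\[
g(x):=(\grad_{x_1}f(x),-\grad_{x_2}f(x)).
\]
A solution of (SP) is a point $x^*$ with $f(x_1^*,x_2)\le f(x^*)\le f(x_1,x_2^*)$ for all $x\in\Xcal$. Every solution is stationary, that is, it satisfies the Stampacchia Variational Inequality
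\begin{equation}\tag{SVI}
\langle g(x^*),x-x^*\rangle\ge 0,\quad\forall x\in\Xcal.
\end{equation}
It need not satisfy the Minty Variational Inequality
\begin{equation}\tag{MVI}
\langle g(x),x-x^*\rangle\ge 0,\quad\forall x\in\Xcal.
\end{equation}
We measure stationarity by $\Res(x):=\max_{x'\in\Xcal}\langle g(x),x-x'\rangle$, which vanishes exactly at the solutions of (SVI). All norms are Euclidean, and the Bregman divergence is $D(x,x')=\frac12\|x-x'\|^2$.

\subsection{Coherence and Local Coherence}
Coherence of saddle point problems was introduced in \cite{Mertikopoulos2019}. We use the version of Ma, Aeron and Mansour \cite[Definition 1]{Ma2019}, who made the radius $\e_0$ explicit.

\begin{definition}\label{def:coherence}
Consider the following conditions.
\begin{enumerate}
\item All solutions of (SVI) are solutions of (SP).
\item At least one solution of (SP) satisfies (MVI).
\item For each solution $x^*$ of (SP), $\langle g(x),x-x^*\rangle\ge0$ whenever $x\in\Xcal$ and $D(x^*,x)\le\e_0$.
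\end{enumerate}
(SP) is \textbf{coherent} if all three hold. We call it \textbf{locally coherent with radius $\e_0$} if Conditions 1 and 3 hold.
\end{definition}

The difference between Conditions 2 and 3 is the reason why \cite{Ma2019} obtains monotone convergence of OMD only after a transient. It leads one to ask how much Condition 2 contributes. In minimization it is not needed: projected gradient descent reaches an approximate stationary point in a dimension-free number of steps, and Condition 1 makes its limit points optimal. One could hope that in (SP), too, a landscape with no spurious stationary points and a large stable neighborhood of the solution would guide some algorithm into that neighborhood. We show that it does not.

\subsection{Algorithms and the Oracle Model}
\noindent\textbf{Optimistic Mirror Descent (OMD)}: With exact gradients and step size $\gamma$, OMD is the extragradient method \cite{Korpelevich1976},
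\begin{equation}\label{eq:OMD}
Y_n=\Pi(X_n-\gamma g(X_n)),\qquad X_{n+1}=\Pi(X_n-\gamma g(Y_n)),
\end{equation}
where $\Pi$ is the projection onto $\Xcal$.

\medskip
\noindent\textbf{General algorithms}: An algorithm queries points of $\Xcal$ adaptively. It may use randomness and unlimited computation. Each query returns the exact value of $f$ and of all its derivatives at the point. The output is counted as a query. Lower bounds in this model also apply to methods with stochastic gradients.

\medskip
For the lower bounds we fix the domain
\begin{equation}\label{eq:domain}
\Xcal_1=\Xcal_2=\{y\in\Rbb^d:\|y\|\le4\},
\end{equation}
and we use only problems that satisfy a quantitative form of Condition 1.

\begin{definition}\label{def:regular}
A problem on \eqref{eq:domain} is \textbf{$\mu$-regular} if $f$ is $C^\infty$, $g$ is $1$-Lipschitz, and there is a point $x^*$ with $\|x_1^*\|=\|x_2^*\|=1$ such that, for all $x\in\Xcal$,
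\begin{gather}
f(x_1,x_2^*)-f(x^*)\ge\mu\|x_1-x_1^*\|^2,\qquad f(x^*)-f(x_1^*,x_2)\ge\mu\|x_2-x_2^*\|^2,\label{eq:growth}\\
\Res(x)\ge\mu\|x-x^*\|.\label{eq:EB}
\end{gather}
\end{definition}
In a $\mu$-regular problem, $x^*$ is the only stationary point, it solves (SP), and $D(x^*,0)=1$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\section{Main Results}

We begin with what \textbf{restarted OMD} achieves. Under Condition 2, the extragradient method has a dimension-free rate \cite{DangLan2015}. The same argument works under Condition 3 from a good starting point, and such a point can be found by exhaustive search. Theorem \ref{thm:upper} records this routine observation as a benchmark.

\begin{theorem}\label{thm:upper}
Suppose that (SP) is locally coherent with radius $\e_0$, that $g$ is $L_g$-Lipschitz, and that $x^*$ is a solution.
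\begin{enumerate}
\item[(a)] If $0<\gamma L_g\le\frac12$ and $(1+\gamma L_g)^2D(x^*,X_1)\le\e_0$, then \eqref{eq:OMD} converges to a solution, and
\[
\min_{j\le n}\Res(Y_j)\le\frac{3\,\diamX}{\gamma}\sqrt{\frac{\e_0}{n}}.
\]
\item[(b)] If $\e_0\le1$ and $D(x^*,0)\le1$, then OMD restarted from a fixed list of points finds $x$ with $\Res(x)\le\e$ using at most
\[
Cd^5\big(1+L_g^2\,\diamX^2/\e^2\big)\,\e_0^{-d}
\]
gradient queries.
\end{enumerate}
\end{theorem}

We turn next to \textbf{arbitrary algorithms}. Exponential lower bounds for general vector fields go back to Hirsch, Papadimitriou and Vavasis \cite{HPV1989}. For min-max problems with coupled constraints they were proved in \cite{DSZ2021}. Product constraints, as in (SP), were treated only recently. Bernasconi and Castiglioni \cite{BC2026} proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH2026} proved that $2^{d^{\Omega(1)}}$ queries are needed on the cube at accuracy $1/\mathrm{poly}(d)$. These results make no promise about the stationary points, so they do not apply under Conditions 1 and 3. Our main theorem does apply, and it matches the base of the exponential in Theorem \ref{thm:upper}.

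\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge2400$, $0<\e_0<\e_1<1$ and $\mu=\big((\e_1-\e_0)/2\big)^C$. For every randomized algorithm that makes
\begin{equation}\label{eq:T}
T\le\frac{\e_1^{2-d}}{4+4d\log(1/\e_1)}
\end{equation}
queries, there is a $\mu$-regular problem such that:
\begin{enumerate}
\item[(a)] for some $\mu'\ge\mu$, $g(x)=\mu'(x-x^*)$ whenever $D(x^*,x)\le\e_0$, so that the problem is locally coherent with radius $\e_0$;
\item[(b)] with probability at least $1/2$, every query $x$ satisfies $D(x^*,x)>\e_1$, and hence $\Res(x)>\mu\sqrt{2\e_1}$.
\end{enumerate}
\end{theorem}

To combine the two theorems, consider all problems on \eqref{eq:domain} that are locally coherent with radius $\e_0$, have a $1$-Lipschitz $g$, and have a solution with $D(x^*,0)\le1$. Let $Q(d,\e_0,\e)$ be the least number of queries with which a randomized algorithm outputs, on each such problem and with probability at least $2/3$, a point with $\Res\le\e$.

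\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item[(a)] If $\e_0>1$, then $Q(d,\e_0,\e)$ is bounded independently of $d$.
\item[(b)] If $\e_0<1$, then
\[
\lim_{\e\to0}\liminf_{d\to\infty}Q(d,\e_0,\e)^{1/d}=\lim_{\e\to0}\limsup_{d\to\infty}Q(d,\e_0,\e)^{1/d}=\frac1{\e_0}.
\]
\item[(c)] If $d\ge2400$, $\e_0\le\frac12$ and $\e\le(\e_0/d)^C$, then
\[
\frac{\e_0^3}{11d}\;\e_0^{-d}\le Q(d,\e_0,\e)\le\frac{Cd^5}{\e^2}\;\e_0^{-d}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The constant $\mu$ does not depend on $d$. With $\e_0=\frac14$ and $\e_1=\frac12$, Theorem \ref{thm:lower} requires $\Omega(2^d/d)$ queries while the diameter, the smoothness, the error bound and the accuracy are all absolute constants. Even without any promise, hardness at constant accuracy is left open in \cite[Section 7]{BCCH2026}. That question concerns the cube, and Theorem \ref{thm:lower} answers its counterpart on Euclidean balls.
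\end{remark}

\begin{remark}
In a $\mu$-regular problem $g(x^*)=0$, so \eqref{eq:growth} and smoothness give
\[
f(x_1,y)-f(x^*)\le-\mu\|y-x_2^*\|^2+\|y-x_2^*\|\|x_1-x_1^*\|+\tfrac12\|x_1-x_1^*\|^2,
\]
and a symmetric bound for the other player. For $\mu\le1$ it follows that
\[
\mu\|x-x^*\|^2\le\max_yf(x_1,y)-\min_yf(y,x_2)\le\mu^{-1}\|x-x^*\|^2\le\mu^{-3}\Res(x)^2.
\]
The hard problems thus satisfy a Polyak--{\L}ojasiewicz inequality for the duality gap. If such an inequality is instead imposed on each player separately, alternating gradient descent-ascent converges linearly \cite{Yang2020}.
\end{remark}

Finally, we consider \textbf{almost coherent problems}. Under Condition 2, Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ2025} find approximate stationary points in time polynomial in $d$ and $\log(1/\e)$. The next theorem shows that no such guarantee survives if one small ball is exempted from that condition, even when the ball is known and is far from the solution.

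\begin{theorem}\label{thm:almost}
There is an absolute constant $C$ with the following property. Let $d\ge2400$, $\theta\in(0,1)$ and $\mu=(\theta/2)^C$. For every randomized algorithm that makes $T\le\frac18\exp(\mu d)$ queries, there is a $\mu$-regular problem such that
\begin{equation}\label{eq:almost}
\langle g(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Xcal\text{ with }\|x\|\ge\theta,
\end{equation}
and such that, with probability at least $1/2$, every query $x$ satisfies $D(x^*,x)\ge(1-\theta)D(x^*,0)$.
\end{theorem}

\begin{remark}
Hiding a ball in high dimension is easy. The difficulty lies in Condition 1: the function seen outside the ball has stationary points of its own, and these must be removed without revealing $x^*$. We first make those points much harder to find than the ball. We then add a tilt, active only near them, that leads into a thin channel ending at $x^*$.

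Several ingredients are borrowed. The vector field along a hidden path is a smooth variant of the one in \cite{HPV1989}; see \cite{Rubinstein2016} for a Euclidean version. Coupling such a field to a multiplier and penalizing the multiplier with a range of weights is the idea of \cite{BC2026,BCCH2026}, where each weight has its own copy of the variables. We use a single copy and sweep the weight periodically along a second hidden path. Revealing random directions one query at a time is standard; see, for example, \cite{Carmon2020}.
\end{remark}

\section{Conclusions and Future Work}
The global Minty condition is the part of coherence that makes (SP) tractable. Without it, the query complexity passes from dimension-free to exponential exactly when the radius $\e_0$ drops below the initial divergence, and it is then given by a covering number. Uniqueness of the stationary point and a global error bound do not change this. Our results are limited to Euclidean geometry and to the oracle model, and the absolute constants in them are large. It remains to find the exact exponent at coarse accuracy or for small condition numbers, and to decide whether Bregman covering numbers give the complexity for other distance-generating functions.

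\begin{thebibliography}{99}

\bibitem{Ma2019}
Y.~Ma, S.~Aeron, and H.~Mansour, ``On the modes of convergence of stochastic optimistic mirror descent (OMD) for saddle point problems,'' arXiv preprint, August 2019.

\bibitem{Mertikopoulos2019}
P.~Mertikopoulos, B.~Lecouat, H.~Zenati, C.-S.~Foo, V.~Chandrasekhar, and G.~Piliouras, ``Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile,'' in \emph{ICLR}, 2019.

\bibitem{Korpelevich1976}
G.~M.~Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Matematicheskie Metody}, vol.~12, pp.~747--756, 1976.

\bibitem{DangLan2015}
C.~D.~Dang and G.~Lan, ``On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators,'' \emph{Computational Optimization and Applications}, vol.~60, pp.~277--310, 2015.

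\bibitem{HPV1989}
M.~D.~Hirsch, C.~H.~Papadimitriou, and S.~A.~Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{Journal of Complexity}, vol.~5, pp.~379--416, 1989.

\bibitem{DSZ2021}
C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis, ``The complexity of constrained min-max optimization,'' in \emph{STOC}, 2021.

\bibitem{BC2026}
M.~Bernasconi and M.~Castiglioni, ``The complexity of min-max optimization with product constraints,'' arXiv:2602.04665, 2026.

\bibitem{BCCH2026}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.

\bibitem{Yang2020}
J.~Yang, N.~Kiyavash, and N.~He, ``Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems,'' in \emph{NeurIPS}, 2020.

\bibitem{AFSZ2025}
I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H.~Zhang, ``A polynomial-time algorithm for variational inequalities under the Minty condition,'' arXiv:2504.03432, 2025.

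\bibitem{Rubinstein2016}
A.~Rubinstein, ``Settling the complexity of computing approximate two-player Nash equilibria,'' in \emph{FOCS}, 2016.

\bibitem{Carmon2020}
Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, pp.~71--120, 2020.

\bibitem{Rogers1963}
C.~A.~Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol.~10, pp.~157--164, 1963.

\bibitem{Ball1997}
K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, pp.~1--58, Cambridge University Press, 1997.

\end{thebibliography}

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}
We use two known facts. First, for every $p\in\Xcal$ the iterates \eqref{eq:OMD} satisfy
\begin{equation}\label{eq:descent}
D(p,X_{n+1})\le D(p,X_n)-\tfrac12(1-\gamma^2L_g^2)\|Y_n-X_n\|^2-\gamma\langle g(Y_n),Y_n-p\rangle;
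\end{equation}
see \cite[Proposition B.4(b)]{Mertikopoulos2019}, restated in \cite[Lemma 3]{Ma2019}. Second, a ball of radius $R\ge1$ in $\Rbb^n$ can be covered by at most $Cn^3R^n$ unit balls \cite{Rogers1963}.

\begin{proof}
(a) Since $x^*=\Pi(x^*-\gamma g(x^*))$, we have $\|Y_n-x^*\|\le(1+\gamma L_g)\|X_n-x^*\|$. Thus $D(x^*,X_n)\le D(x^*,X_1)$ implies $D(x^*,Y_n)\le\e_0$. By induction, Condition 3 and \eqref{eq:descent} give
\[
D(x^*,X_{n+1})\le D(x^*,X_n)-\tfrac38\|Y_n-X_n\|^2\quad\text{for all }n.
\]
Hence $\sum_n\|Y_n-X_n\|^2\le\frac83\e_0$. The optimality condition of the projection defining $Y_n$ gives
\[
\Res(Y_n)\le(\gamma^{-1}+L_g)\|Y_n-X_n\|\,\diamX,
\]
and the stated rate follows. Any cluster point $\hat x$ of $\{X_n\}_n$ has $\Res(\hat x)=0$, so it is a solution by Condition 1. Applying the same monotonicity to $\hat x$, from an iterate close enough to it, shows that $X_n\to\hat x$.

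(b) Take $\gamma=1/(2dL_g)$. Cover the ball of radius $\sqrt2$ about the origin of $\Rbb^{2d}$ by balls of radius $\sqrt{2\e_0}/(1+\gamma L_g)$. At most $Cd^3\e_0^{-d}$ balls are needed. After the centers are projected onto $\Xcal$, one of them satisfies the hypothesis of (a). Run $\lceil36d^2L_g^2\,\diamX^2/\e^2\rceil$ iterations from each projected center, and return the point $Y_j$ with the smallest residual. The residuals are determined by gradients that have already been queried.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Lemmas \ref{lem:tube}--\ref{lem:gadget} build a function whose approximate stationary points all lie over the end of a long curve. Lemma \ref{lem:run} shows that an algorithm does not reach that end. Lemma \ref{lem:gates} replaces all of these points by a single saddle point at a prescribed place.

\medskip
\noindent\textbf{Conventions.} The parameter $\delta$ lies in $(0,\delta_0]$, where $\delta_0$ is a sufficiently small absolute constant. The auxiliary parameters $K,\Lambda,\sigma,\mu_0,\eta$ below are fixed powers of $\delta$ and depend on nothing else. The $C^2$ norm of a map is the supremum of its norm and of the operator norms of its first two derivatives. The product and chain rules preserve bounds of the form $\delta^{-C}$ on this norm, with no dependence on the dimension.

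Fix a smooth non-decreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Put $k:=\lfloor d/400\rfloor$, so that $k-2\ge d/800$. For a pair of vectors write $q(y_1,y_2):=\frac12\|y_1\|^2-\frac12\|y_2\|^2$.

Let $a$ be uniform on the unit sphere of $\Rbb^n$, and let $\bar a$ be its projection onto a fixed subspace of dimension $n-2$. Then $\|\bar a\|^2$ has the $\mathrm{Beta}(\frac{n-2}2,1)$ law. Therefore, for $s\in[0,1]$ and every fixed vector $y$,
\begin{equation}\label{eq:sphere}
\Pbb(\|\bar a\|\le s)=s^{n-2},\qquad\Pbb\big(\mathrm{dist}(a,\Rbb y)\le s\big)\le s^{n-2}.
\end{equation}

\medskip
\noindent\textbf{The curve.} Split $\Rbb^{8k}$ into eight coordinate blocks of dimension $k$. Let $N\ge4$ be an integer, and let $a_1,\dots,a_{N+1}$ be unit vectors with $a_j$ in block $j\bmod8$. Any eight consecutive $a_j$ are orthonormal. Let $\psi(t)=\exp(-1/(\frac94-t^2))$ for $|t|<\frac32$, and $\psi(t)=0$ otherwise. Fix a smooth non-decreasing $\varphi$ with $\varphi(t)=t$ for $t\le\frac12$ and $\varphi(t)=1$ for $t\ge2$. Define
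\[
\pi(t)=ta_1\quad(-1\le t\le\tfrac12),\qquad
\pi(t)=\varphi(t)\,\frac{\sum_j\psi(t-j)a_j}{\big(\sum_j\psi(t-j)^2\big)^{1/2}}\quad(0\le t\le N).
\]
The two formulas agree on $[0,\frac12]$. Each $\pi(t)$ involves at most three consecutive $a_j$. Moreover $\|\pi\|\le1$, and $\langle\pi,\pi'\rangle=\varphi\varphi'\ge0$ for $t\ge0$. We call $\pi$ \emph{separated} if $\|\pi(t)-\pi(t')\|\ge2\delta$ whenever $|t-t'|\ge4$. In Lemmas \ref{lem:tube}--\ref{lem:gadget} and \ref{lem:gates}, $\pi$ is assumed to be separated.

\begin{lemma}\label{lem:tube}
We have $\|\pi'\|\ge c$, and the first four derivatives of $\pi$ are bounded by $C$. The tube
\[
\Tcal:=\{\pi(\tau)+\nu:\ -1<\tau<N,\ \nu\perp\pi'(\tau),\ \|\nu\|<\delta\}
\]
is open, and each $w\in\Tcal$ has exactly one such representation. The maps $\tau(w)$ and $\nu(w)$ are smooth, with first and second derivatives bounded by $C$. With $\pi',\pi''$ evaluated at $\tau$,
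\begin{equation}\label{eq:tubegrad}
\grad\|\nu\|^2=2\nu,\qquad\grad\tau=\frac{\pi'}{\|\pi'\|^2-\langle\nu,\pi''\rangle},\qquad\langle\grad\tau,\pi'\rangle\ge\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
On a window $[j,j+5]$ with $j$ an integer, $\pi$ involves at most eight consecutive vectors. Up to isometries and shifts of $t$, each window is therefore part of one of finitely many fixed smooth arcs.

These arcs are injective and have nonzero velocity. For $t\le\frac12$ this is clear. For $t>\frac12$, two consecutive coordinates of $\pi(t)$ are positive, and their ratio has the form $\psi(t-i-1)/\psi(t-i)$. Since $(\log\psi)''<0$, this ratio has a positive derivative on the whole interval where both coordinates are positive. Compactness now gives the bounds on the derivatives of $\pi$, together with $\|\pi(t)-\pi(t')\|\ge c|t-t'|$ for $|t-t'|\le4$.

Suppose that $w$ has representations with parameters $t$ and $t'$. Then $\|\pi(t)-\pi(t')\|<2\delta$. Separation gives $|t-t'|<4$, and so $|t-t'|\le C\delta$. For small $\delta$, the function $\|w-\pi(\cdot)\|^2$ is strictly convex between $t$ and $t'$. Both are critical points of it, so $t=t'$. The remaining claims follow from the implicit function theorem applied to $\langle w-\pi(\tau),\pi'(\tau)\rangle=0$.
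\end{proof}

\medskip
\noindent\textbf{A field along the curve.} Fix a smooth convex function $\xi$ that vanishes on $(-\infty,0]$ and has $\xi(\frac14)=8$. On $\Tcal$ define
\begin{gather*}
\rho:=8\|\nu\|^2/\delta^2+\xi(-\tau)+\xi(\tau-N+\tfrac12),\qquad S_j:=S(\rho-j),\qquad\chi:=S(4\tau-1),\\
p_1:=1-S_1,\qquad p_2:=S_1-S_3,\qquad p_3:=S_3-S_5,\qquad\lambda:=S_5+(1-\chi)(p_2+p_3),
\end{gather*}
and
\begin{align*}
F&:=(p_1-\chi p_3)\pi'(\tau)-\chi p_2\nu-\lambda w, &\kappa&:=\chi p_2+\lambda,\\
V&:=\tfrac12S_4\|w\|^2-\int_\rho^\infty(1-S(t-4))\,dt, &r_0&:=S\big(2(\tau-N+1)\big)(1-S_6).
\end{align*}
Outside $\Tcal$ put $F=-w$, $\kappa=1$, $V=\frac12\|w\|^2$ and $r_0=0$. The set $\{\rho\le7\}$ is a compact subset of $\Tcal$, so these maps are smooth on $\Rbb^{8k}$. We have $\|F+w\|\le C$, and the $C^2$ norms of $F+w$, $V-\frac12\|w\|^2$ and $r_0$ are at most $\delta^{-C}$. Since $p_1+\chi p_3=1-\kappa$ and $p_1p_3=0$, on $\Tcal$ we have
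\begin{equation}\label{eq:Fsplit}
F=\pm(1-\kappa)\pi'(\tau)+F^\circ,\qquad\|F^\circ\|\le2\kappa,
\end{equation}
with the plus sign if $p_1>0$ and the minus sign otherwise.

\begin{lemma}\label{lem:field}
If $r_0(w)<1$, then $\langle\grad V,F\rangle\le-\delta^2\kappa/16$ and $\|F\|\ge\delta^4$ at $w$.
\end{lemma}

\begin{proof}
Points with $\|w\|<\delta/4$ lie in $\Tcal$ and have $\rho<1$. This settles the cases $w\notin\Tcal$ and $\rho\ge6$, in which $F=-w$ and $\grad V=w$. In the remaining case, $r_0<1$ forces $\tau<N-\frac12$, so the last term of $\rho$ vanishes near $w$.

Suppose first that $\rho\le5$. By \eqref{eq:tubegrad}, $\langle\grad\rho,\pi'\rangle\le0$. If $\chi>0$, then $\tau>0$, so $\langle\grad\rho,\pi'\rangle=0$ and $\langle\grad\rho,\nu\rangle=2\rho$. If $\lambda>0$, then $\chi<1$, so $\tau<\frac12$ and $w=\tau a_1+\nu$. Convexity of $\xi$ then gives
\[
\langle\grad\rho,w\rangle=16\|\nu\|^2/\delta^2-\tau\xi'(-\tau)\ge\rho.
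\]
Combining these facts, and using $\kappa=0$ for $\rho\le1$, we obtain $\langle\grad\rho,F\rangle\le-\kappa\rho\le-\kappa$.

Suppose next that $\rho\ge4$. Then $p_1=p_2=0$ and $\kappa=\lambda$, so
\[
\langle w,F\rangle=-\chi p_3\langle\pi,\pi'\rangle-\kappa\|w\|^2\le-\delta^2\kappa/16.
\]
The first claim follows from
\[
\grad V=S_4\,w+\big(\tfrac12S'(\rho-4)\|w\|^2+1-S_4\big)\grad\rho,
\]
because the first term vanishes for $\rho\le4$ and the second for $\rho\ge5$.

Since $\|\grad V\|\le C/\delta$ on $\Tcal$, the first claim gives $\|F\|\ge c\delta^3\kappa$. By \eqref{eq:Fsplit}, also $\|F\|\ge c(1-\kappa)-2\kappa$. One of these two bounds is at least $\delta^4$.
\end{proof}

The next function is periodic in $t$. It nevertheless increases in $t$ at every approximate critical point in $(u,v)$, unless $v$ is at the end of the curve.

\begin{lemma}\label{lem:sweep}
There are $K=\delta^{-C}$ and a smooth function $W(t,u,v)$ on $\Rbb\times\Rbb^{8k}\times\Rbb^{8k}$, periodic in $t$ and with $C^2$ norm at most $\delta^{-C}$, such that
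\[
r_0(v)<1\ \text{ and }\ \big\|\grad_{u,v}\big(\langle u,v\rangle+W\big)\big\|\le1/K\quad\Longrightarrow\quad\partial_tW\ge1/K.
\]
The value $W(t,u,v)$ depends on the curve only through $F(v)$.
\end{lemma}

\begin{proof}
Let $U(y):=\int_0^y(1-S(t-2))\,dt$, which is bounded for $y\ge0$ and equals $y$ on $[0,2]$. For $t\in[0,6]$ put
\begin{align*}
s(t)&:=S(t)-S(t-4),\\
\Delta(t)&:=-K+KS(t-1)+S(t-2)+(K-1)S(t-3)-2KS(t-5),\\
W&:=-s(t)\big(1-S(\|u\|^2-1)\big)\langle u,F(v)+v\rangle+\Delta(t)U(\|u\|^2)+\frac{\delta^8}{16}\Big(\frac t6-S(t-2)\Big).
\end{align*}
The $6$-periodic extension of $W$ is smooth and satisfies the $C^2$ bound.

Write $H:=\langle u,v\rangle+W$ and assume the hypotheses. If $\|u\|^2\ge2$, or $\|v\|\ge2$, or $s(t)=0$, then $\grad_vH=u$, and so $\|u\|\le1/K$. In all other cases $\|\grad_uH-2\Delta u\|\le C$. Thus we always have $\|u\|^2<2$ and $|\Delta|\,\|u\|\le C$. In particular,
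\[
\partial_tW\ge-C|s'(t)|\,\|u\|+\Delta'(t)\|u\|^2-\frac{\delta^8}{16}S'(t-2)+\frac{\delta^8}{96}.
\]
The sum of the first three terms is at least $-C/K$, as we check on each part of the period.
\begin{itemize}
\item On $[0,1]\cup[4,5]$, only the first term is present. Here $|\Delta|=K$, so $\|u\|\le C/K$.
\item On $[1,2]\cup[3,4]$, only the second term is present, and it is nonnegative.
\item On $[2,3]$, we have $s=1$ and $\Delta=S(t-2)\in[0,1]$. If $\|u\|\le1$, then $\grad_uH=-F(v)+2\Delta u$, and Lemma \ref{lem:field} gives $2\|u\|\ge\delta^4-1/K$. So $\|u\|\ge\delta^4/4$ in any case, provided $K\ge2\delta^{-4}$. The second term then dominates the third.
\item On $[5,6]$, only the second term is present. Here $s=0$, so $\|u\|\le1/K$, while $|\Delta'|\le CK$.
\end{itemize}
Hence $\partial_tW\ge\delta^8/96-C/K$, and $K=\delta^{-9}$ has the required property.
\end{proof}

We now use $W$ to tilt $V$ along the curve.

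\begin{lemma}\label{lem:gadget}
There are smooth functions $b$ and $r$ of $z=(z_1,z_2)\in\Rbb^{16k}\times\Rbb^{16k}$, with $0\le r\le1$, and linear maps $w(z),v(z)\in\Rbb^{8k}$ that do not depend on the curve, such that:
\begin{enumerate}
\item[(a)] $|b|\le\delta$, $\|\grad b\|\le\delta$, and the $C^2$ norms of $b$ and $r$ are at most $\delta^{-C}$.
\item[(b)] $\|\grad(q+b)(z)\|\ge\mu_0$ whenever $r(z)<1$, where $\mu_0=\delta^C$.
\item[(c)] For an integer $4\le N'\le N$, let $b_{N'}$ be the function built in the same way from the restriction of $\pi$ to $[-1,N']$. If $w(z)$ and $v(z)$ are both at distance more than $\delta$ from $\pi([N'-1,N])$, then $r=0$ and $b=b_{N'}$ near $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\Tcal$ let
\[
G(w,u,v):=S(2p_1)\,W(-\tau,u,v)+S(2\chi p_3)\,W(\tau,u,v),
\]
where $p_1,p_3,\chi,\tau$ are evaluated at $w$. Let $G=0$ for $w\notin\Tcal$. Then $G$ is smooth, with $C^2$ norm at most $\delta^{-C}$. Define
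\[
\Phi:=\Lambda V(w)+\langle u,v\rangle+G(w,u,v),\qquad r:=1-(1-r_0(w))(1-r_0(v)).
\]
We claim that, for a suitable $\Lambda=\delta^{-C}$,
\begin{equation}\label{eq:Phi}
\|\grad\Phi\|\ge c/K\quad\text{wherever }r<1.
\end{equation}
If $w\notin\Tcal$, then $\|\grad_w\Phi\|=\Lambda\|w\|\ge\Lambda\delta/4$. So assume that $w\in\Tcal$ and $\|\grad_{u,v}\Phi\|\le1/K$. We first show that
\begin{equation}\label{eq:G}
\langle\grad_wG,F(w)\rangle\le-\frac1{4K}+\delta^{-C}\kappa(w).
\end{equation}
For $\kappa\ge\frac12$ this follows from the bound on $\grad G$. For $\kappa<\frac12$, either $p_1>\frac12$ or $\chi p_3>\frac12$. Near $w$ we then have $G=W(\mp\tau,u,v)$, with the sign opposite to the one in \eqref{eq:Fsplit}. Lemma \ref{lem:sweep} gives $\partial_tW\ge1/K$, and therefore
\[
\langle\grad_wG,F\rangle=-(1-\kappa)\,\partial_tW\,\langle\grad\tau,\pi'\rangle+\langle\grad_wG,F^\circ\rangle\le-\frac1{4K}+2\kappa\|\grad_wG\|.
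\]
This proves \eqref{eq:G}. Choose $\Lambda$ so that $\Lambda\delta^2/16$ exceeds the coefficient of $\kappa$ in \eqref{eq:G}. Lemma \ref{lem:field} then gives $\langle\grad_w\Phi,F\rangle\le-1/(4K)$. Since $\|F\|\le C$ on $\Tcal$, \eqref{eq:Phi} follows.

It remains to rescale. We have $\Phi=\frac\Lambda2\|w\|^2+\langle u,v\rangle+B$, where $B$ has $C^2$ norm at most $\delta^{-C}$. Write $z_i=(z_{i1},z_{i2})\in\Rbb^{8k}\times\Rbb^{8k}$, and set
\[
w=\frac{z_{11}}{\sigma\sqrt\Lambda},\qquad u=\frac{z_{12}+z_{22}}{\sigma\sqrt2},\qquad v=\frac{z_{12}-z_{22}}{\sigma\sqrt2},\qquad b(z):=\sigma^2B(w,u,v).
\]
Then $q+b=\sigma^2\Phi-\frac12\|z_{21}\|^2$. A small enough $\sigma=\delta^C$ gives (a). Part (b) follows from \eqref{eq:Phi} and $\|\grad(q+b)\|\ge\sigma\Lambda^{-1/2}\|\grad\Phi\|$.

Under the hypothesis of (c), every point of $\Tcal$ near $w(z)$ or $v(z)$ has $\tau<N'-1$. At such points the tubes of the two curves have the same $\tau$, $\nu$ and $\rho$, and $r_0=0$. Points outside $\Tcal$ are outside both tubes. This proves (c).
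\end{proof}

From now on we write $x_i=(z_i,\ell_i)\in\Rbb^{16k}\times\Rbb^{d-16k}$, and we regard $b$ and $r$ as functions of $x$. Consider a deterministic algorithm that makes $T\ge1$ queries, and fix a number $L>0$. Let $N=4T$, and draw the $a_j$ independently and uniformly from the unit spheres of their blocks. In the \emph{reference run} of the algorithm, the $n$-th query is answered according to the function $(q+b_{4n})/L$. If the restriction of $\pi$ to $[-1,4n]$ is not separated, we set $b_{4n}=0$.

\begin{lemma}\label{lem:run}
With probability at least $1-35T^2(4\delta)^{d/800}$, the curve is separated and, for every $n\le T$, we have $r=0$ and $b=b_{4n}$ near the $n$-th query of the reference run.
\end{lemma}

\begin{proof}
For $t\ge2$, the point $\pi(t)$ is a unit vector in which some $a_j$ with $|j-t|<\frac32$ has coefficient at least $1/\sqrt3$.

Suppose that $\|\pi(t)-\pi(t')\|<2\delta$ with $t\ge t'+4$. All indices that occur in $\pi(t')$ are smaller than the index $j$ just chosen. Projecting onto the block of $a_j$ shows that $\mathrm{dist}(a_j,\Rbb a_{j'})\le4\delta$ for some $j'<j$ in the same block. By \eqref{eq:sphere}, separation fails with probability at most $(N+1)^2(4\delta)^{k-2}$.

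The $n$-th query of the reference run is determined by $a_1,\dots,a_{4n-3}$. Let $y$ be its image under $w(\cdot)$ or $v(\cdot)$. If $y$ is within $\delta$ of $\pi([4n-1,N])$, then some $a_j$ with $j\ge4n-2$ is within $2\delta$ of the line spanned by the corresponding block of $y$. These $a_j$ are independent of $y$. Summing over $n$, $j$ and the two choices of $y$ bounds the probability of this by $2T(N+1)(2\delta)^{k-2}$.

The lemma now follows from Lemma \ref{lem:gadget}(c), $N+1\le5T$ and $k-2\ge d/800$.
\end{proof}

\medskip
\noindent\textbf{Planting the solution.} Let $x_i^*=(z_i^*,\ell_i^*)$, $i=1,2$, be unit vectors with $\|\ell_i^*\|\ge\frac12$. Put
\[
e_i:=(0,\ell_i^*)/\|\ell_i^*\|,\qquad\alpha_i:=\langle x_i,e_i\rangle,\qquad\ell_i^\perp:=(0,\ell_i)-\alpha_ie_i.
\]
Using the bound of Lemma \ref{lem:gadget}(a), fix $\eta=\delta^C$ so that
\begin{equation}\label{eq:eta}
20\eta\,(1+\sup\|\grad r\|)\le\min\{\delta,\mu_0\}.
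\end{equation}
Given a width $\omega\in[\delta\eta/4,6]$, put $\eta_0:=\frac12\min\{\eta,\omega\}$ and
\[
m_i:=S(4\alpha_i/\eta-1)\,\big(1-S(2\|\ell_i^\perp\|^2/\omega^2-1)\big),\qquad m_0:=(1-m_1)(1-m_2).
\]
Let $q_*(x):=q(x-x^*)$. Define the tilted perturbation $b^\circ$ and the difference $A$ by
\[
b^\circ:=b-\eta r\,(\alpha_1-\alpha_2),\qquad A:=q+b^\circ-q_*=\langle x_1,x_1^*\rangle-\langle x_2,x_2^*\rangle+b^\circ.
\]
On $\Xcal$ we have $\|\grad b^\circ\|\le2\delta$ and $|A|\le10$. Finally, set
\begin{equation}\label{eq:ftilde}
\tilde f:=q_*+m_0A-10m_1+10m_2.
\end{equation}
Let $J(y_1,y_2):=(y_1,-y_2)$. The field $\tilde g=J\grad\tilde f$ is
\begin{equation}\label{eq:gtilde}
\tilde g(x)=x-(1-m_0)x^*+m_0J\grad b^\circ-\beta_1\grad m_1-\beta_2\grad m_2,
\end{equation}
where $\beta_1=10+(1-m_2)A\ge0$ and $\beta_2=10-(1-m_1)A\ge0$. The vector $\grad m_i$ lies in the block of player $i$. It is a nonnegative multiple of $e_i$ plus a nonpositive multiple of $\ell_i^\perp$, and the multiple of $e_i$ vanishes unless $\eta/4<\alpha_i<\eta/2$.

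\begin{lemma}\label{lem:gates}
The following hold on $\Xcal$.
\begin{enumerate}
\item[(a)] The $C^2$ norm of $\tilde f$ is at most $\delta^{-C}$. We have $\tilde f=q_*$ where $\|x-x^*\|\le\eta_0$, and $\tilde f=q+b$ where $r=m_1=m_2=0$.
\item[(b)] $\tilde f(x_1,x_2^*)\ge\frac12\|x_1-x_1^*\|^2$ and $\tilde f(x_1^*,x_2)\le-\frac12\|x_2-x_2^*\|^2$.
\item[(c)] $\|\tilde g(x)\|\ge\min\{\eta_0,\|x-x^*\|\}$.
\item[(d)] If $\max_i\|x_i\|\ge3$, then $\max_{x'\in\Xcal}\langle\tilde g(x),x-x'\rangle\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from \eqref{eq:ftilde}, since $m_1=m_2=1$ where $\|x-x^*\|\le\eta_0$.

(b) At $x_2=x_2^*$ we have $m_2=1$, so $\tilde f=\frac12\|x_1-x_1^*\|^2+10(1-m_1)$. The other inequality is symmetric.

(c) Suppose that $\|\tilde g(x)\|<\eta_0$. We show that $\tilde g(x)=x-x^*$. By \eqref{eq:gtilde}, the part of the $\ell_i$-component of $\tilde g$ orthogonal to $e_i$ equals $\ell_i^\perp$ times a factor that is at least $1$. Hence $\|\ell_i^\perp\|<\omega/2$, and $m_i=S(4\alpha_i/\eta-1)$ near $x$. The component along $e_i$ gives
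\begin{equation}\label{eq:alpha}
-\eta/2<\langle\tilde g_i(x),e_i\rangle\le\alpha_i-\tfrac12(1-m_0)-m_0\eta r,\qquad i=1,2.
\end{equation}
If $m_0(x)=0$, then both $\alpha_i$ exceed $(1-\eta)/2$. So $m_1=m_2=1$ near $x$, and $\tilde g(x)=x-x^*$.

If $m_0(x)>0$, then $\alpha_1<\eta/2$, and \eqref{eq:alpha} yields $\frac12(1-m_0)+m_0\eta r<\eta$. This forces $r<1$ and $1-m_0<2\eta$. By \eqref{eq:gtilde} and \eqref{eq:eta}, the $z$-component of $\tilde g$ differs from $J\grad_z(q+b)$ by at most
\[
2\eta(\sqrt2+\delta)+8\eta\|\grad r\|\le\mu_0/2.
\]
Lemma \ref{lem:gadget}(b) then gives $\|\tilde g(x)\|\ge\mu_0/2>\eta_0$, a contradiction.

(d) Suppose that $\|x_i\|\ge3$. Take $x_i'=\alpha_ie_i$ if $|\alpha_i|\le\eta$, and $x_i'=0$ otherwise. Leave the other player's block unchanged. The vector $y=x_i-x_i'$ satisfies $\|y\|\ge2$, $\langle x_i,y\rangle=\|y\|^2$ and $\langle\grad m_i,y\rangle\le0$. By \eqref{eq:gtilde}, $\langle\tilde g_i(x),y\rangle\ge\|y\|^2-\|y\|\ge2$.
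\end{proof}

With these lemmas in hand, we can prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\delta=\min\{\delta_0,\frac14(\e_1/2)^{1600}\}$ and $\omega=\delta\eta/4$. There are three steps:
\begin{enumerate}
\item[\textbf{(i)}] Enlarge the quadratic neighborhood of $x^*$ to Bregman radius $\e_0$.
\item[\textbf{(ii)}] Check that the resulting problem is $\mu$-regular.
\item[\textbf{(iii)}] Show that the algorithm follows its reference run and misses the neighborhood.
\end{enumerate}

\textbf{(i)} Define
\[
\Psi(x):=x^*+\vartheta\big(D(x^*,x)\big)(x-x^*),\qquad\vartheta(y):=\frac{\eta_0}2+\Big(1-\frac{\eta_0}2\Big)S\Big(\frac{y-\e_0}{\e_1-\e_0}\Big).
\]
This map sends $\Xcal$ into itself and preserves the slices $\{x_1=x_1^*\}$ and $\{x_2=x_2^*\}$. It is the identity where $D(x^*,x)\ge\e_1$, and hence near every point with $\max_i\|x_i\|\ge3$. Its Jacobian $\vartheta I+\vartheta'\,(x-x^*)(x-x^*)^\top$ is symmetric, with eigenvalues at least $\eta_0/2$. Let
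\[
f:=\frac1L\,\tilde f\circ\Psi,\qquad L:=\delta^{-C}(\e_1-\e_0)^{-2},
\]
with $C$ large enough that $g$ is $1$-Lipschitz. The number $L$ does not depend on the curve or on $x^*$. If $D(x^*,x)\le\e_0$, then $\|\Psi(x)-x^*\|\le\eta_0$, so Lemma \ref{lem:gates}(a) gives
\[
g(x)=\frac{\eta_0^2}{4L}(x-x^*).
\]

\textbf{(ii)} Lemma \ref{lem:gates}(b) gives \eqref{eq:growth} with constant $\eta_0^2/(8L)$. For \eqref{eq:EB}, note that $\|x-x^*\|\le8$ on $\Xcal$. If $\max_i\|x_i\|\le3$, then the unit ball about $x$ is feasible, and Lemma \ref{lem:gates}(c) gives
\[
\Res(x)\ge\|g(x)\|\ge\frac{\eta_0}{2L}\min\Big\{\eta_0,\frac{\eta_0}2\|x-x^*\|\Big\}\ge\frac{\eta_0^2}{16L}\|x-x^*\|.
\]
Otherwise $\Res(x)\ge2/L$ by Lemma \ref{lem:gates}(d), and the same bound holds. Finally, $\eta_0^2/(16L)\ge((\e_1-\e_0)/2)^C$ for an absolute $C$. Thus the problem is $\mu$-regular and satisfies (a).

\textbf{(iii)} Fix the internal randomness of the algorithm and draw the curve as in Lemma \ref{lem:run}. Independently, draw $x_1^*$ and $x_2^*$ uniformly and independently from the unit sphere of $\Rbb^d$. The reference run is then independent of $x^*$. We exclude four events.

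\begin{itemize}
\item \emph{The conclusion of Lemma \ref{lem:run} fails.} This has probability at most $35T^2(4\delta)^{d/800}$.

\item \emph{A reference query lies in the support of $m_1$ or $m_2$.} On the support of $m_i$ we have $\|\ell_i^\perp\|\le\delta\alpha_i$ and $\alpha_i>0$. So $\ell_i^*/\|\ell_i^*\|$, which is uniform on its sphere, is within $\delta$ of $\Rbb\ell_i$. By \eqref{eq:sphere}, the probability is at most $2T\delta^{d-16k-2}\le2T(4\delta)^{d/800}$.

\item \emph{Some $\|\ell_i^*\|$ is less than $\frac12$.} Since $\Ebb\|z_i^*\|^2=16k/d\le\frac1{25}$, Markov's inequality bounds the probability by $\frac8{75}<\frac18$.

\item \emph{A reference query $x$ satisfies $D(x^*,x)\le\e_1$.} Condition on $x$. Let $s_i$ be the norm of the projection of $x_i^*$ onto a $(d-2)$-dimensional subspace orthogonal to $x_i$. Then
\[
s_1s_2\le\tfrac12(s_1^2+s_2^2)\le D(x^*,x).
\]
By \eqref{eq:sphere}, $s_1^{d-2}$ and $s_2^{d-2}$ are independent and uniform on $[0,1]$. Their product is at most $t$ with probability $t(1+\log(1/t))$. Taking $t=\e_1^{d-2}$ and using \eqref{eq:T} bounds the probability over all queries by $\frac14$.
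\end{itemize}

Since $T\le\e_1^{-d}$ and $(4\delta)^{d/800}\le(\e_1/2)^{2d}$, the first two events together have probability at most $37\cdot4^{-d}<\frac18$. With probability at least $\frac12$, therefore, none of the four occurs.

In that case $f$ is defined, and it coincides with $(q+b_{4n})/L$ near the $n$-th reference query for each $n$. By induction on $n$, the run of the algorithm on $f$ is the reference run. All its queries thus satisfy $D(x^*,x)>\e_1$. Averaging over the internal randomness yields a fixed problem for which (b) holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:almost}}
\begin{proof}
Take $\delta=\min\{\delta_0,(\theta/4)^{1601}\}$ and $\omega=6$. Then $m_i=S(4\alpha_i/\eta-1)$ on $\Xcal$. Let $x_i^*=(0,\ell_i^*)$, where $\ell_1^*$ and $\ell_2^*$ are uniform unit vectors, independent of each other and of the curve. Thus $e_i=x_i^*$. Put $f:=\tilde f/L$, with $L=\delta^{-C}$ large enough that $g$ is $1$-Lipschitz. Step \textbf{(ii)} above, with $\Psi$ replaced by the identity, shows that the problem is $\mu$-regular once the exponent in $\mu$ is large enough.

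We next verify \eqref{eq:almost}. We have $-\beta_i\langle\grad m_i,x-x^*\rangle\ge0$, because $\grad m_i$ is a nonnegative multiple of $e_i$ that vanishes unless $\alpha_i<\eta/2<1$. Since $\|\grad b^\circ\|\le2\delta$ and $\|x-x^*\|^2\le50$, formula \eqref{eq:gtilde} gives
\[
\langle\tilde g(x),x-x^*\rangle\ge(1-m_0)\|x-x^*\|^2+m_0\big(\|x\|^2-\alpha_1-\alpha_2-16\delta\big).
\]
If $m_0>0$, then $\alpha_1+\alpha_2<\eta\le\delta$. For $\|x\|\ge\theta$, the last bracket is then at least
\[
\theta^2-17\delta\ge\frac{\theta^2}2\ge\frac{\theta^2}{100}\|x-x^*\|^2.
\]
This proves \eqref{eq:almost} with constant $\theta^2/(100L)$, which we may assume is at least $\mu$.

It remains to bound the progress of the algorithm. For $a$ uniform on the unit sphere of $\Rbb^n$ and a unit vector $y$, we have $\Pbb(\langle a,y\rangle\ge t)\le\exp(-nt^2/2)$ for $0\le t<1$ \cite[Lemma 2.2]{Ball1997}. Every query has $\|x_i\|\le4$, and $d-16k\ge d/2$. So the probability that some reference query has $\alpha_1\ge\eta/4$ or $\alpha_2\ge\eta/4$ is at most $2T\exp(-d\eta^2/1024)$. This is at most $\frac14$ when $\mu\le\eta^2/1024$. The conclusion of Lemma \ref{lem:run} fails with probability at most $35\exp(2d)16^{-d}<\frac14$.

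Outside these two events, the run on $f$ is the reference run, and each query satisfies
\[
D(x^*,x)\ge\tfrac12\sum_i(1-\alpha_i)^2\ge(1-\eta/4)^2\ge1-\theta.
\]
Averaging over the internal randomness completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact}}
\begin{proof}
For (a), apply Theorem \ref{thm:upper}(a) with $X_1=0$ and $\gamma=\min\{\frac12,\sqrt{\e_0}-1\}$. The upper bounds in (b) and (c) follow from Theorem \ref{thm:upper}(b).

By Theorem \ref{thm:lower}, $Q(d,\e_0,\e)$ exceeds the right side of \eqref{eq:T} whenever $\e\le\mu\sqrt{2\e_1}$. This condition on $\e$ does not involve $d$. Letting $d\to\infty$ and then $\e_1\downarrow\e_0$ gives (b). For (c), take $\e_1=(1+1/d)\e_0$. Then $\e_1^{2-d}\ge\e_0^{2-d}/\exp(1)$ and $4+4d\log(1/\e_1)\le4d/\e_0$, which gives the stated lower bound.
\end{proof}

\end{document}
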